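# Finding the Most Divergent Marginals of Decomposable Models: Approximation Schemes and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergences between marginals can show where two high-dimensional distributions differ. However, there are exponentially many marginals, and the informative ones need not be visible in low-order statistics. We study the problem of finding the most divergent marginal of two decomposable models whose graphs jointly have bounded treewidth. When any $k$ of the $n$ variables may be chosen, with $k$ part of the input, we give a deterministic polynomial-time approximation scheme. Its error is relative for the Kullback-Leibler, Hellinger and Jensen-Shannon divergences, and additive for every bounded $f$-divergence. When variables have costs or are hidden, we achieve any fixed additive error for bounded divergences in time $\exp((\log n)^{O(K)})$, where $K$ bounds the number of states of a separator. This algorithm also approximates Bayes-optimal feature selection and non-myopic value of information, with no submodularity or mixing assumption. Under the Exponential Time Hypothesis, time $\exp((\log n)^{\Omega(K)})$ is necessary, already for hidden Markov models. Finally, if only the individual treewidths are bounded, there is no polynomial-time approximation scheme unless P = NP.

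## I. Introduction

Comparing two high-dimensional distributions is a basic step in analyzing concept drift, diagnosing devices and designing classifiers. One usually wants to know which variables carry the difference. For this purpose, Lee, Webb, Schmidt and Piatkowski [1] showed how to compute divergences between the marginals $P_Z$ and $Q_Z$ of two decomposable models (DMs) on a given variable set $Z$.

Their method leaves the choice of $Z$ to the user, and their paper closes by asking which of the combinatorially many sets should be examined. Small sets are an unreliable guide. In their quantum computing data, some triples of qubits are ranked in the opposite order to all of their pairs.

The goal of this work is therefore to maximize $D(P_Z\|Q_Z)$ over all sets $Z$ within a budget. For total variation, this is the classical problem of choosing the measurements that minimize the Bayes error [3]. As in [1], we assume that the *computation graph*, a chordal graph containing the graphs of both models, has small treewidth. This does not make the objective local, because summing out a single variable can couple all the others.

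Table I summarizes our results. In it, $K$ is the largest number of joint states of a separator, and the error $\epsilon$ is fixed.

**Table I. Finding the most divergent marginal.**

| Setting | Result |
|---|---|
| Any $k$ variables may be chosen | Polynomial-time approximation scheme (Theorem 1) |
| Arbitrary costs and hidden variables | Additive error $\epsilon$ in time $\exp(O(\log^{4K+1}n))$ (Theorem 2) |
| Hidden Markov models with $K$ states | Time $\exp(\log^{\Omega(K)}n)$ is necessary under ETH (Theorem 3) |
| Only the individual treewidths are bounded | NP-hard for some constant error (Theorem 4) |

The difference between the first two rows lies in whether separators can be observed. If they can, a small part of the budget splits the problem into conditionally independent pieces. If they cannot, the evidence about each of the $K$ states matters on about $\log n$ scales. This leaves $(\log n)^{\Theta(K)}$ distinguishable kinds of evidence. Our algorithm keeps a few moments for each kind, and our lower bound encodes a hard instance in them.

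## II. Related Work

Exact methods for evaluating divergences between DMs are given in [1], [2]. Relative approximations of total variation are known for Markov chains [10], for mixtures of a fixed number of Markov chains [12], and for structured circuits with a common decomposition [11]. All of these evaluate a given pair of distributions. They do not optimize over marginals.

For unrestricted distributions, Cover and Van Campenhout [3] showed that any monotone ordering of the subsets by Bayes error can occur. Krause and Guestrin [4] gave optimal algorithms for value of information on chains with local rewards. They also proved that exact optimization is $\mathrm{NP}^{\mathrm{PP}}$-hard on discrete polytrees, and raised the question of approximation. Guarantees are known when the objective is submodular [5], for particular objectives on trees [6], and for Gaussian models [7]. To our knowledge, no approximation scheme has been published for the general bounded-treewidth problems considered here.

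The closest algorithmic results are the approximation schemes for MAP inference [8] and influence diagrams [9] with bounded treewidth and domains. There, a partial solution is a vector of fixed dimension. Here it is a statistical experiment with exponentially many outcomes, and Theorem 3 shows that this changes the complexity.

We use several established ideas:

- Discarding the least valuable of many pieces follows Baker [13].
- Approximating an objective by a short exponential sum follows Li and Deshpande [14].
- Merging outcomes with similar likelihoods is used in [10].
- Preserving every query that the rest of a model can make is the principle behind [11].
- Covering distributions by matching moments follows Daskalakis and Papadimitriou [15].

## III. Background and Notation

We identify sets of variables among $X_1,\dots,X_n$ with subsets of $[n]$.

### A. Statistical Divergences

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Put $\phi(p,q)=qf(p/q)$, extended by limits to $p=0$ or $q=0$, with $\phi(0,0)=0$.

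**Definition 1 (Marginal divergence).** The marginal $f$-divergence on $Z$ is
$$D(Z)=\sum_x\phi\big(P_Z(x),Q_Z(x)\big).$$
It is *bounded* if $\gamma=\phi(1,0)+\phi(0,1)$ is finite. It is *smooth* if it is bounded and $f$ is $C^2$ near $1$ with $f''(1)>0$.

By data processing, $D(Z)$ is nondecreasing in $Z$. Adding a multiple of $t-1$ to $f(t)$ changes neither $D$ nor $\gamma$. For a bounded divergence, $\phi$ is continuous and $\gamma>0$.

Total variation is bounded. The Jensen-Shannon divergence is smooth, as are the $\alpha\beta$-divergences with $\alpha,\beta>0$ and $\alpha+\beta=1$. So is the squared Hellinger distance, which we normalize as
$$H(Z)=\sum_x\Big(\sqrt{P_Z(x)}-\sqrt{Q_Z(x)}\Big)^2\in[0,2].$$
Total variation is at most $\sqrt H$. The Kullback-Leibler (KL) divergence is unbounded and is treated separately.

### B. Graphical Models

Let the computation graph have treewidth $w$. It has a rooted junction tree $T$ with $O(n)$ nodes, at most two children per node, and bags $B_v$ of size at most $w+1$. We use the following sets:

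- $S_v$ is the intersection of $B_v$ with its parent's bag, and is empty at the root.
- $N_v=B_v\setminus S_v$ contains the variables that *live* at $v$.
- $U_v$ contains the variables that live at $v$ or below it.

Belief propagation puts both models in the form
$$P(x)=\prod_vP(x_{N_v}\mid x_{S_v}).\tag{1}$$
In particular, $U_v$ is independent of the other variables given $S_v$. Let $K$ be the largest number of joint values of any $S_v$.

The tables are rational and may contain zeros. The input length is $L$. The treewidth, domain sizes, divergence and error are fixed, and finitely many constants depending only on them are built into each algorithm.

**Definition 2 (Selection problems).** In *cardinality selection*, we are given $k\le n$ and maximize $D(Z)$ subject to $|Z|\le k$. In *budgeted selection*, each variable has a nonnegative rational or infinite cost, and the total cost of $Z$ must not exceed a given finite budget. Variables of infinite cost are *hidden*. In both problems, OPT denotes the maximum.

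## IV. Previous Work: Subadditivity and Hardness of Cuts

We use two published results.

**Fact 1** ([16, Theorem 2.1]). If $P$ and $Q$ factor as in (1), then $H([n])\le\sum_vH(B_v)$. In particular, $H$ is subadditive over independent blocks.

**Fact 2** ([17]). There is $\delta_0>0$ such that 3SAT reduces in polynomial time to estimating the maximum cut $\mathrm{mc}(G)$ of a cubic graph $G=(V,E)$ within $\pm\delta_0|E|$.

The Exponential Time Hypothesis (ETH) [18] states that 3SAT has no subexponential-time algorithm. It implies that, for some $c_1>0$, the problem in Fact 2 cannot be solved in time $\exp(O(|E|^{c_1}))$.

## V. Cardinality Selection

We first replace the divergence by finitely many sum-products. We then show that a nearly optimal set can afford to contain many separators, and search over such sets.

### A. Reducing a divergence to power sums

**Definition 3 (Power sum).** Call $z\in\mathbb C$ *admissible* if $1/4\le\operatorname{Re}z\le3/4$. For such $z$, let
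$$M_z(Z)=\sum_xP_Z(x)^zQ_Z(x)^{1-z},$$
where terms with a zero probability vanish.

These are the sums occurring in the $\alpha\beta$-divergence, taken at complex parameters. We write $M_z(A\mid s)$ and $H(A\mid s)$ for the same quantities between the conditional distributions of $A$ given a value $s$ of some other variables. In this section, $s$ ranges only over values with $P(s)Q(s)>0$.

**Lemma 1 (Power-sum approximation).** If $D$ is smooth, then $D\ge cH$ for a constant $c>0$. For every $\eta>0$ there are also a finite admissible set $F$ and coefficients, independent of $P$, $Q$ and $Z$, such that
$$\tilde D=c_0+\sum_{z\in F}c_zM_z\qquad\text{satisfies}\qquad|D-\tilde D|\le\eta H.$$
If $D$ is only bounded, there is such a $\tilde D$ with $|D-\tilde D|\le\eta$.

*Proof.* Let $D$ be smooth and normalize $f'(1)=0$. With $\ell=\log(p/q)$, we have $\phi(p,q)=(\sqrt p-\sqrt q)^2G(\ell)$, where $G$ is continuous and positive on $[-\infty,\infty]$. This gives $c=\min G$.

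Put $a=p^{1/4}$ and $b=q^{1/4}$. Each of
$$(a-b)^2a^2,\qquad(a-b)^2b^2,\qquad(a-b)^2ab\,e^{it\ell}\quad(t\in\mathbb Q)$$
is a linear combination of $p$, $q$ and terms $p^zq^{1-z}$ with $z$ admissible. Dividing them by $(\sqrt p-\sqrt q)^2$ gives
$$\frac{a^2}{(a+b)^2},\qquad\frac{b^2}{(a+b)^2},\qquad\frac{e^{it\ell}}{4\cosh^2(\ell/8)}.$$

A combination of the first two functions matches $G$ at $\pm\infty$. The remaining functions span a dense subspace of $C_0(\mathbb R)$. Indeed, if a finite measure $\nu$ annihilates them, then $\nu/\cosh^2(\ell/8)$ has zero Fourier transform, so $\nu=0$. Hence a finite combination approximates $G$ uniformly within $\eta$. Summing over outcomes proves the claim.

If $D$ is bounded, $\phi/(p+q)$ is a continuous function of $\ell\in[-\infty,\infty]$ that vanishes at $0$. Change it by at most $\eta/4$ so that it vanishes near $0$. This changes $D$ by at most $\eta/2$ and makes $G$ continuous. Now approximate $G$ within $\eta/4$ and use $H\le2$. ∎

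**Lemma 2 (Power sums and Hellinger distance).** For each admissible $z$ there is a constant $C_z$ such that every pair of distributions satisfies
$$|M_z|\le(1-H/2)^{1/2},\qquad|1-M_z|\le C_zH.\tag{2}$$
Moreover, for disjoint sets $S$ and $A$, with $s$ ranging over values of $S$,
$$\sum_s\big|P(s)^zQ(s)^{1-z}\big|\,H(A\mid s)\le2H(S\cup A).\tag{3}$$

*Proof.* Let $a=\operatorname{Re}z$, and assume by symmetry that $a\le1/2$. Hölder's inequality gives $|M_z|\le M_a\le M_{1/2}^{2a}\le M_{1/2}^{1/2}$, and $M_{1/2}=1-H/2$.

The function $p^zq^{1-z}-zp-(1-z)q$ is continuous, homogeneous of degree one, and vanishes to second order at $p=q$. Its modulus is therefore at most $C_z(\sqrt p-\sqrt q)^2$. Summation completes (2).

For (3), the value $s$ contributes
$$\big(\sqrt{P(s)}-\sqrt{Q(s)}\big)^2+\sqrt{P(s)Q(s)}\,H(A\mid s)$$
to $H(S\cup A)$. Since $H(A\mid s)\le2$, this is at least $\frac12(P(s)+Q(s))H(A\mid s)$. Finally, $|p^zq^{1-z}|\le p+q$. ∎

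**Lemma 3 (Discarding a part).** Let $Z^+$ be the disjoint union of $S,W_0,\dots,W_r$, where the $W_j$ are independent given $S$ under both models. Then
$$\sum_j|M_z(Z^+)-M_z(Z^+\setminus W_j)|\le4C_zH(Z^+).$$
If $D$ is the KL divergence and is finite, then $\sum_j\big(D(Z^+)-D(Z^+\setminus W_j)\big)\le D(Z^+)$.

*Proof.* Fix $s$, and put $\mu_j=M_z(W_j\mid s)$ and $y_j=(1-H(W_j\mid s)/2)^{1/2}$. By (2), $|\mu_j|\le y_j$ and $|1-\mu_j|\le4C_z(1-y_j)$. Hence
$$\sum_j|1-\mu_j|\prod_{i\ne j}|\mu_i|\le4C_z\Big(1-\prod_iy_i\Big)\le4C_z\Big(1-\prod_iy_i^2\Big)=2C_zH(Z^+\setminus S\mid s).$$
The first step compares the probabilities of exactly one and of at least one failure in independent trials with success probabilities $y_i$. Multiply by $|P(s)^zQ(s)^{1-z}|$, sum over $s$, and apply (3).

For KL, the chain rule shows that the sum equals $D(Z^+)-D(S)$. ∎

### B. Local sets

**Definition 4 ($b$-local set).** Recursively, $A\subseteq U_v$ is *$b$-local at $v$* if $A=A_0\cup A_1\cup\dots\cup A_t$ with $0\le t\le b$, where:

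1. each $A_i$ with $i\ge1$ is $b$-local at a proper descendant $v_i$ of $v$, and the subtrees of the $v_i$ are disjoint;
2. $A_0\subseteq U_v\setminus\bigcup_iU_{v_i}$ and $|A_0|\le b$;
3. $S_{v_i}\subseteq A_0\cup S_v$ for every $i\ge1$.

A set is *$b$-local* if it is $b$-local at the root.

**Lemma 4 (Paying for separators).** For every $r\ge1$ there is $b=b(r,w)$ with the following property. Every $Z$ has a superset $Z^+$, partitioned as in Lemma 3, such that $Z^+\setminus W_j$ is $b$-local and has size at most $|Z|$ for each $j=1,\dots,r$.

*Proof.* Let $k=|Z|$, and set
$$\beta=2(r+1)(w+1)+1,\qquad\beta'=2\beta+w+1,\qquad b=\max\{2r,w+2\}\,\beta'.$$
If $k\le2r\beta'$, take $S=Z$ and all $W_j$ empty. Assume now that $k>2r\beta'$.

Process $T$ from the leaves upward. The *load* of $v$ is $|Z\cap N_v|$, plus the loads of its unmarked children, plus its number of marked children. Mark $v$ if its load is at least $\beta$ or if it is the root. All loads are at most $\beta'$.

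Cutting the edge above each marked node divides $T$ into pieces. The load of a marked node counts the variables of $Z$ living in its piece and the marked nodes directly below that piece. If $\mu$ non-root nodes are marked, it follows that $\beta\mu\le k+\mu$. Thus $S=\bigcup_{v\text{ marked}}S_v$ satisfies
$$|S|\le\frac{(w+1)k}{\beta-1}=\frac k{2(r+1)}.$$

Group the variables of $Z\setminus S$ by the piece in which they live. Each factor in (1) involves only $S$ and variables living in one piece, so the groups are independent given $S$. Each group has size at most $\beta'$, and $r(|S|+\beta')\le k-|S|$. We can therefore greedily form disjoint unions of groups $W_1,\dots,W_r$ with $|S|\le|W_j|\le|S|+\beta'$. Let $W_0$ contain the remaining groups, and put $Z^+=Z\cup S$. Then $|Z^+\setminus W_j|\le k$.

It remains to show that every $Z'$ with $S\subseteq Z'\subseteq Z^+$ is $b$-local. We show by induction that $Z'\cap U_v$ is $b$-local at each marked $v$. Let $v_1,\dots,v_t$ be the marked nodes directly below its piece, so that $t\le\beta'$. Let $A_0$ contain the variables of $Z'$ living in the piece.

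A variable of $S_{v_i}$ either lives in the piece or belongs to $S_v$, which gives condition 3. By the running intersection property, a variable of $S$ living in the piece belongs to some $S_{v_i}$. Hence $|A_0|\le\beta'+(w+1)\beta'\le b$. ∎

### C. Computing a nearly optimal set

**Theorem 1.** Fix $\epsilon>0$. If $D$ is smooth or is the KL divergence, a deterministic polynomial-time algorithm for cardinality selection returns $Z$ with $|Z|\le k$ and
$$D(Z)\ge(1-\epsilon)\,\mathrm{OPT}.$$
For every bounded $D$, the same holds with the guarantee $D(Z)\ge\mathrm{OPT}-\epsilon$.

*Proof.* If $k\le w$, enumerate all feasible sets. Otherwise every bag is feasible. Let $H_0=\max_vH(B_v)$. Fact 1 gives $H([n])\le|T|H_0$, so we may assume $H_0>0$.

First let $D$ be bounded. For a small constant $\eta$, take $\tilde D$ from Lemma 1. Choose $r\ge4\sum_z|c_z|C_z/\eta$, take $b$ from Lemma 4, and set
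$$\delta=\frac{\eta H_0}{2K|T|\,(1+\sum_z|c_z|)}.$$

*Signatures.* The signature of $A\subseteq U_v$ consists of the numbers
$$\sigma_{z,s}(A)=P(s)^zQ(s)^{1-z}M_z(A\mid s),$$
for $z\in F$ and values $s$ of $S_v$. By Lemma 2,
$$|\sigma_{z,s}(A)-\sigma_{z,s}(\emptyset)|\le2C_zH(S_v\cup A)\le2C_z|T|H_0.$$
Divide the real and imaginary parts into intervals of length $\delta$. The signatures at $v$ then occupy only $O(|T|^{4K|F|})$ cells.

*Algorithm.* Process the nodes from the leaves upward. At $v$, generate all sets allowed by Definition 4 in which each $A_i$ with $i\ge1$ is taken from the table of $v_i$. Store one set for each cardinality and cell. At the root, return the stored feasible set $\hat Z$ with the largest $\operatorname{Re}\tilde D$.

Since $b$ is constant, polynomially many sets are generated. Their signatures follow from
$$M_z(A\mid s)=\sum_{x_{A_0}}P(x_{A_0}\mid s)^zQ(x_{A_0}\mid s)^{1-z}\prod_{i=1}^tM_z(A_i\mid s_i),$$
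where $s_i$ is the restriction of $(s,x_{A_0})$ to $S_{v_i}$. Belief propagation gives the probabilities exactly. Nonzero values of $H$ are at least $2^{-\mathrm{poly}(L)}$, and numerical errors in this recursion grow by at most a constant factor per level. Polynomially many bits thus make them negligible compared with $\delta$.

*Exchange.* Suppose $S_v\subseteq Z$ and $A=Z\cap U_v$. Conditional independence gives
$$M_z(Z)=\sum_s\sigma_{z,s}(A)\,M_z\big(Z\setminus(U_v\cup S_v)\mid s\big).$$
The last factor has modulus at most one. Replacing $A$ by a set in the same cell therefore changes $M_z(Z)$ by at most $2K\delta$.

Take any $b$-local set $Z'$ and traverse its recursive decomposition from the bottom. At each node $v$, the current set restricted to $U_v$ is one of the sets generated at $v$. Replace it by its stored representative. By condition 3, $S_v$ lies in the parts $A_0$ of earlier levels of the decomposition, which are still untouched, so the exchange bound applies. After at most $|T|$ exchanges we reach a set $Z''$ stored at the root, with
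$$|Z''|=|Z'|,\qquad|\tilde D(Z'')-\tilde D(Z')|\le\eta H_0.$$

*Guarantee.* Apply Lemma 4 to an optimal set. By Lemma 3 and the choice of $r$, some $Z'=Z^+\setminus W_j$ with $j\ge1$ has $|\tilde D(Z')-\tilde D(Z^+)|\le\eta H(Z^+)$. Consequently,
$$\operatorname{Re}\tilde D(\hat Z)\ge\operatorname{Re}\tilde D(Z^+)-\eta H(Z^+)-\eta H_0.$$
Also $D(Z^+)\ge\mathrm{OPT}$ by monotonicity. For bounded $D$, this gives $D(\hat Z)\ge\mathrm{OPT}-6\eta$. For smooth $D$, we have $H\le D/c$ and $H_0\le\mathrm{OPT}/c$, so
$$(1+\eta/c)\,D(\hat Z)\ge(1-3\eta/c)\,\mathrm{OPT}.$$
A sufficiently small $\eta$ proves both claims.

*KL divergence.* If a bag has infinite divergence, return it. Otherwise all marginal divergences are finite. Use the single number $\sigma(A)=D(S_v\cup A)-D(S_v)$, and store a set maximizing it for each cardinality. The chain rule gives
$$\sigma(A)=\sigma(A_0)+\sum_{i\ge1}\sigma(A_i),\qquad D(Z)=D(Z\setminus A)+\sigma(A),$$
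where $\sigma(A_i)$ is taken at $v_i$ and $Z$ is as in the exchange step. Exchanges now never decrease $D$. The algorithm thus finds the best feasible $b$-local set, up to negligible numerical error. By Lemmas 3 and 4, its value is at least $(1-1/r)\mathrm{OPT}$, and we take $r\ge2/\epsilon$. ∎

## VI. Budgeted Selection

With costs or hidden variables, separators may be unaffordable. We must then summarize everything that the chosen variables in a subtree reveal about its separator. We do so for a more general objective.

**Definition 5 (Value of information).** Let $\Theta\in[h]$ have a rational prior $\pi$. Given $\Theta=\theta$, let $X$ have a distribution $P_\theta$ of the form (1). For a continuous function $g$ on the probability simplex, put
$$V_g(Z)=\mathbb E\,g\big(\Pr[\Theta=\cdot\mid X_Z]\big).$$

Every bounded divergence is obtained by taking $h=2$, uniform $\pi$ and $g=2\phi$. We treat $h$ as fixed and write $\kappa=hK$. After rescaling $g$ and $\epsilon$, we may assume $|g|\le1$.

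### A. Comparing experiments

By Bernstein's approximation theorem, there are a degree $d\ge1$ and rational coefficients $g_j\in[-1,1]$ such that
$$\Phi(p)=\frac1{(p_1+\dots+p_h)^{d-1}}\sum_{j_1+\dots+j_h=d}g_j\binom d{j_1,\dots,j_h}p_1^{j_1}\cdots p_h^{j_h}\tag{4}$$
is within $\epsilon/4$ of $g$ on the simplex. Set $\Phi(0)=0$. The function $\Phi$ is homogeneous of degree one.

**Definition 6 (Experiments and tests).** An *experiment* at $v$ is a finite family $\mathcal E=(e_x)$ of nonnegative vectors that sum to the all-ones vector. Their coordinates are indexed by the at most $\kappa$ values of $(\Theta,X_{S_v})$. A set $A\subseteq U_v$ defines the experiment $\mathcal E_v(A)$ with
$$e_x(\theta,s)=P_\theta(X_A=x\mid s),$$
where the conditional probabilities are those given by the tables.

A *test* is a function $\psi(e)=\sum_y\Phi(C_ye)$, where the $C_y$ are finitely many nonnegative matrices with $h$ rows whose entries together sum to one. We write
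$$\psi(\mathcal E)=\sum_x\psi(e_x),\qquad\operatorname{dist}(\mathcal E,\mathcal E')=\sup_\psi|\psi(\mathcal E)-\psi(\mathcal E')|.$$

The matrices represent the joint law of $\Theta$, the separator, and an observation $y$ made outside the subtree. At the root, the single matrix $\operatorname{diag}(\pi)$ gives a test $\psi_\pi$ with
$$|\psi_\pi(\mathcal E_{\rm root}(Z))-V_g(Z)|\le\epsilon/4.\tag{5}$$

**Lemma 5 (Regularity of tests).** Let $\rho=1/(4d)$. Every test is homogeneous of degree one and $2d$-Lipschitz in the maximum norm on nonnegative vectors. For every positive vector $c$, it is holomorphic on a neighborhood of the polydisc $\{e:|e_i-c_i|\le\rho c_i\text{ for all }i\}$, and $|\psi|\le2\|c\|_\infty$ on that polydisc.

*Proof.* The sum in (4) has modulus at most $\|p\|_1^d$, and its partial derivatives have modulus at most $d\|p\|_1^{d-1}$. Hence $\Phi$ is $2d$-Lipschitz in $\ell_1$ on nonnegative vectors. The Lipschitz claim follows because $\sum_y\|C_y(e-e')\|_1\le\|e-e'\|_\infty$.

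Now let $e$ lie in the polydisc and let $C_y\ne0$. Since $C_y$ is nonnegative, each coordinate of $C_ye$ differs from that of $C_yc$ by at most a fraction $\rho$ of the latter. So the denominator in (4) does not vanish, and
$$|\Phi(C_ye)|\le\frac{(1+\rho)^d}{(1-\rho)^{d-1}}\|C_yc\|_1\le2\|C_yc\|_1.$$
Summing over $y$ completes the proof. ∎

Let $v$ have children $v_1,v_2$ with experiments $\mathcal E_1,\mathcal E_2$, and let $A_0\subseteq N_v$. Their *join* $J(A_0,\mathcal E_1,\mathcal E_2)$ is the experiment
$$e_{x_0,x_1,x_2}(\theta,s)=\sum_{x_{N_v}:\,x_{A_0}=x_0}P_\theta(x_{N_v}\mid s)\,e_{x_1}(\theta,s_1)\,e_{x_2}(\theta,s_2),$$
where $s_i$ is the restriction of $(s,x_{N_v})$ to $S_{v_i}$. Factors for missing children are omitted. By (1), joining $\mathcal E_{v_1}(A_1)$ and $\mathcal E_{v_2}(A_2)$ gives $\mathcal E_v(A_0\cup A_1\cup A_2)$.

**Lemma 6 (Errors add under joins).**
$$\operatorname{dist}\big(J(A_0,\mathcal E_1,\mathcal E_2),J(A_0,\mathcal E_1',\mathcal E_2')\big)\le\operatorname{dist}(\mathcal E_1,\mathcal E_1')+\operatorname{dist}(\mathcal E_2,\mathcal E_2').$$

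*Proof.* Fix $\mathcal E_2$. Then $e_{x_0,x_1,x_2}=R_{x_0,x_2}e_{x_1}$ for nonnegative matrices $R_{x_0,x_2}$ whose sum is row-stochastic. If $(C_y)$ defines a test at $v$, then $(C_yR_{x_0,x_2})$ defines a test at $v_1$ with the same value. This bounds the effect of changing $\mathcal E_1$. Changing $\mathcal E_2$ is symmetric. ∎

### B. Summarizing an experiment by local moments

**Lemma 7 (Compression and signatures).** Let $0<\tau\le1/2$ be rational.

1. Every experiment can be converted, by adding some of its vectors together, into one with at most $(1+1/\tau)^\kappa$ outcomes at distance at most $2d\kappa\tau$.
2. Every experiment has a signature in $[0,\kappa]^\Delta$, where $\Delta=O(d^\kappa\log^{2\kappa}(1/\tau))$. Two experiments at the same node whose signatures agree within $\tau/\Delta$ in each coordinate are at distance $O(d\tau)$.

Both can be computed in time polynomial in $d$, $1/\tau$ and the size of the experiment. The implied constants depend only on $\kappa$.

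*Proof.* Discard zero vectors, and note that $\sum_x\|e_x\|_1\le\kappa$.

For the first claim, add all vectors whose directions $e_x/\|e_x\|_1$ lie in the same cube of side $\tau$. The direction of their sum lies in that cube too. Homogeneity and the Lipschitz bound give the claim.

For the second, let $u_x=e_x/\|e_x\|_1+\tau\mathbf1$, whose coordinates lie in $[\tau,2]$. Round each coordinate down to the grid $\{\tau(1+\rho/2)^i:i\ge0\}$, and call the result $c(x)$. Each coordinate has $O(d\log(1/\tau))$ possible values. Coordinatewise, we can write $u_x=c(x)(1+\rho\zeta_x)$ with $0\le\zeta_x<1/2$.

Let $I=\lceil\log_2(1/\tau)\rceil$. For each grid vector $c$ and each multi-index $a$ with entries in $\{0,\dots,I-1\}$, define
$$\sigma_{c,a}(\mathcal E)=\sum_{x:\,c(x)=c}\|e_x\|_1\,\zeta_x^a.$$
These numbers form the signature.

By Lemma 5 and Cauchy's estimates, every test has an expansion
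$$\psi\big(c(1+\rho\zeta)\big)=\sum_ab_{c,a}\zeta^a,\qquad|b_{c,a}|\le4.$$
For $0\le\zeta\le1/2$, the terms in which some entry of $a$ is at least $I$ contribute at most $4\kappa2^\kappa2^{-I}$. Accounting also for the shift by $\tau\mathbf1$, we obtain
$$\Big|\psi(\mathcal E)-\sum_{c,a}b_{c,a}\sigma_{c,a}(\mathcal E)\Big|\le\kappa(2d+4\kappa2^\kappa)\tau.$$
The coefficients do not depend on $\mathcal E$. For two signatures that agree within $\tau/\Delta$, the sums above differ by at most $4\tau$. ∎

### C. Computing a nearly optimal set

**Theorem 2.** Fix $h$, a continuous $g$ and $\epsilon>0$. For arbitrary costs and budget, a deterministic algorithm finds a feasible set whose value $V_g$ is within $\epsilon$ of the maximum, in time
$$\exp\big(O(\log^{2hK+1}n)\big)\,\mathrm{poly}(L).$$
In particular, budgeted selection for any bounded divergence can be solved to additive error $\epsilon$ in time $\exp(O(\log^{4K+1}n))\,\mathrm{poly}(L)$.

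*Proof.* Each node $v$ stores pairs $(A,\mathcal E)$, where $A\subseteq U_v$ and $\mathcal E$ is an experiment at $v$. Work from the leaves upward. For every $A_0\subseteq N_v$ and every choice of one stored pair per child, take the union of the sets and compress the join of the experiments. Divide the signature space into cubes of side $\tau/\Delta$, and store a cheapest pair from each occupied cube.

Let $T_v$ be the subtree at $v$. For a constant $C=C(\kappa)$, the following statements hold:

- Every stored pair $(A,\mathcal E)$ satisfies $\operatorname{dist}(\mathcal E,\mathcal E_v(A))\le Cd\tau|T_v|$.
- For every $A\subseteq U_v$, some stored pair $(A',\mathcal E')$ costs no more than $A$ and satisfies $\operatorname{dist}(\mathcal E',\mathcal E_v(A))\le Cd\tau|T_v|$.

The first follows by induction from Lemma 6 and Lemma 7(1). For the second, apply the induction hypothesis to each $A\cap U_{v_i}$, and join the resulting pairs using $A_0=A\cap N_v$. This candidate costs no more than $A$. Compressing it and passing to the stored pair in its cube adds $O(d\tau)$ to the distance, by Lemma 7, and does not increase the cost.

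Take $\tau=1/\lceil4Cd|T|/\epsilon\rceil$. At the root, return the feasible stored set with the largest $\psi_\pi(\mathcal E)$. By the second statement and (5), this estimate is at least the optimum minus $\epsilon/2$. By the first statement and (5), it exceeds the true value of the returned set by at most $\epsilon/2$.

Each table has at most $(1+\kappa\Delta/\tau)^\Delta=\exp(O(\log^{2\kappa+1}n))$ entries. Each experiment has polynomially many outcomes. Its coordinates are sums of products containing at most one entry from each input table, so they have polynomial bit length. ∎

**Corollary 1 (Feature selection and value of information).** Consider one DM with bounded treewidth and domains, with arbitrary costs and budget. Each of the following can be maximized to any fixed additive error in quasi-polynomial time:

1. $\mathbb E\,g(P(X_j=\cdot\mid X_Z))$, for a given target $X_j$ and fixed continuous $g$;
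2. the average of this quantity over all $j\in[n]$.

The first objective includes Bayes accuracy, expected utility and, up to an additive constant, mutual information.

*Proof.* For the first claim, take $\Theta=X_j$. Conditioning on it preserves the factorization over $T$.

For the second, choose $j$ uniformly and independently of $X$, and again take $\Theta=X_j$. Give each node $v$ a pointer variable stating whether $j$ lies outside $U_v$, lives under the left or right child, or is a specified member of $N_v$. The pointers form a Markov tree, and the condition $X_j=\theta$ is a product of local constraints. Each conditional model therefore factors over bags of bounded size. Run the algorithm with the pointers forced into every $A_0$ at cost zero. They reveal $j$, so $V_g$ equals the required average. ∎

## VII. Lower Bounds

The first lower bound shows that the exponent of $\log n$ in Theorem 2 is optimal up to a constant factor. It also shows that additive error cannot be replaced by relative error, unless NP has quasi-polynomial-time algorithms.

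**Theorem 3.** Consider budgeted selection between two time-inhomogeneous hidden Markov models with $K$ hidden states, whose observable variables have unit cost and at most nine values.

1. Assume ETH. There are an absolute constant $c>0$ and, for each bounded divergence, an $\epsilon_0>0$ with the following property. For every sufficiently large fixed $K$, no algorithm achieves additive error $\epsilon_0$ in time $\exp((\log n)^{cK})\,\mathrm{poly}(L)$.
2. For every smooth divergence, achieving some constant relative error is NP-hard, already for $K=108$.

*Proof.* See Appendix A. ∎

Encoding the hidden states in binary gives treewidth $O(\log K)$. For domains of size at most nine and large fixed treewidth $w$, Theorems 2 and 3 therefore place the complexity of small constant additive error at
$$\exp\big((\log n)^{2^{\Theta(w)}}\big)$$
under ETH.

The second lower bound shows that Theorem 1 needs its assumption on the computation graph.

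**Theorem 4.** For every bounded divergence, cardinality selection is NP-hard to approximate within some constant additive error, and hence within some constant relative error. This holds even when the domains have size at most $64$ and the graph of each model is a disjoint union of cliques of size at most eight.

*Proof.* See Appendix B. ∎

## VIII. Conclusion

We have shown that choosing which marginals to analyze does not require enumerating them. When the computation graph has bounded treewidth, a nearly most divergent set of any prescribed size can be found in polynomial time. With hidden variables, additive approximation takes quasi-polynomial time, and ETH rules out a polynomial algorithm. The quasi-polynomial algorithm also covers feature selection and value of information.

These results concern worst-case complexity. The exponents are large, and we do not claim that the algorithms are practical as stated. For total variation, Theorem 1 gives only an additive guarantee, and we leave a relative one open. Theorem 2 does not cover unbounded divergences such as KL. It also remains open whether the degree of the polynomial in Theorem 1 can be made independent of $\epsilon$.

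## Appendix A: Proof for Theorem 3

We encode a cut problem as a choice of sensors that earns a reward whenever two chosen sensors share a label. The models will test equality of labels through the magnitudes of likelihoods, which needs few hidden states.

### A. Sensors and scores

Let $G=(V,E)$ be cubic, and orient its edges arbitrarily. Each vertex and each edge is a *group*, so there are $k_0=|V|+|E|$ groups. A group $a$ has two *sensors*, $(a,0)$ and $(a,1)$.

The *labels* are the $m=4|E|$ triples $(v,e,i)$ with $v\in e$ and $i\in\{0,1\}$. The *vertex owner* of $(v,e,i)$ is the sensor $(v,i)$. Its *edge owner* is $(e,i)$ if $v$ is the tail of $e$, and $(e,1-i)$ otherwise. Each sensor owns at most three labels. For a set $Y$ of sensors, define
$$\operatorname{sc}(Y)=\#\{\text{labels with both owners in }Y\}+3\,\#\{\text{groups meeting }Y\}.$$

We claim that
$$\operatorname{sc}(Y)\le|E|+\mathrm{mc}(G)+3|Y|,\tag{6}$$
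with equality for some $Y$ of size $k_0$.

If $Y$ has exactly one sensor per group, its vertex sensors define a cut. An uncut edge contributes exactly one label. A cut edge contributes at most two, and exactly two for the right choice of its sensor. This proves (6) for such $Y$, as well as the case of equality.

In general, suppose that $t$ groups have both sensors in $Y$. Deleting one sensor from each loses at most $3t$ labels, and adding sensors to missed groups loses none. Thus at most $|E|+\mathrm{mc}(G)+3t$ labels are counted. Since $Y$ meets $|Y|-t$ groups, (6) follows.

We write $s^*=(|E|+\mathrm{mc}(G)+3k_0)/m$, and note that $s^*<3$.

### B. The models

Let $r=\lfloor K/108\rfloor\ge1$. Asymptotic notation refers to $m\to\infty$ with $r$ fixed. Put
$$\Lambda=\lceil m^{1/r}\rceil,\qquad R=m^2,\qquad N=R^{2\Lambda},\qquad u=\frac1{Nm}.$$
Choose an injection $(\ell_1,\dots,\ell_r)$ from the labels to $[\Lambda]^r$, and set $\ell_{-j}=-\ell_j$. Let $\theta=+$ under $P$ and $\theta=-$ under $Q$.

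A *block* contains one variable for each sensor. Exactly one of the following events occurs in it, and sensors not mentioned are blank. Here $\lambda,\mu$ range over labels, $\sigma$ over signs, and $j$ over $\pm1,\dots,\pm r$.

| Type | Display | Probability |
|---|---|---|
| Signal | The edge owner of $\lambda$ shows $\lambda$, and the vertex owner of $\mu$ shows $(\mu,\theta)$ | $u$ |
| Noise $j$ | The edge owner of $\lambda$ shows $\lambda$, and the vertex owner of $\mu$ shows $(\mu,\sigma)$ | $uR^{2(\ell_j(\lambda)-\ell_j(\mu))-1}$ |
| Solo | The vertex owner of $\mu$ shows $(\mu,\sigma)$ | $umR$ |
| Bonus | Both sensors of one group show $(\star,\theta)$ | $3u$ per group |
| Blank | All sensors are blank | The remainder |

For large $m$, the non-blank events have total probability at most $uR^{2\Lambda}=1/m$. Each sensor has at most nine values. The full models consist of $N$ independent blocks, and the budget is $Nk_0$.

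To obtain hidden Markov models, scan each block with the edge sensors first and the two sensors of each group adjacent. Draw one of the $2r+4$ types at the start of the block. Given a signal or noise type, the probabilities factor, so $\lambda$ is independent of $\mu$ and the sign.

The hidden state stores the type, the current symbol and one flag. The flag records whether a non-blank symbol has appeared in the current edge or vertex part of the block. For the bonus type it refers to the whole block, and the second sensor of each group copies the first. This state and the position determine the law of the next state. There are at most $18(2r+4)\le K$ states, and the construction takes time
$$N\,\mathrm{poly}(m)=\exp\big(m^{1/r+o(1)}\big).\tag{7}$$

### C. The divergence of a selection

Suppose the sensors $Y$ are observed in a block. Call an outcome *decisive* if it shows $\star$, or if two observed sensors show the same label. For equal labels, each noise event has probability $u/R$. So, under either model, a decisive outcome has the same probability
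$$p_Y=u\operatorname{sc}(Y)+O(um/R).$$
A decisive outcome whose sign differs from $\theta$ has probability $O(um/R)$.

Outcomes that show no sign have the same probability under both models. The other non-decisive outcomes are of two kinds.

- Two sensors show labels $\lambda\ne\mu$. There are at most $2m^2$ such outcomes, and the two probabilities of each differ by $u$. Both are at least $uR$, because $\ell_j(\lambda)-\ell_j(\mu)\ge1$ for some $j$.
- Only one observed sensor is non-blank, and it shows $(\mu,\sigma)$. There are at most $2m$ such outcomes. The two probabilities of each differ by at most $um$, and both are at least $umR$.

Using $(\sqrt p-\sqrt q)^2\le(p-q)^2/\min(p,q)$, we obtain
$$\sum_{x\text{ non-decisive}}\Big(\sqrt{P_Y(x)}-\sqrt{Q_Y(x)}\Big)^2\le\frac{4um^2}R=4u.\tag{8}$$

Now let $Z$ select $Y_1,\dots,Y_N$ in the $N$ blocks, and put $s(Z)=u\sum_i\operatorname{sc}(Y_i)$. By (6), the maximum of $s(Z)$ over feasible sets is exactly $s^*$.

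Let $\Omega_0$ be the event that no block is decisive, and let $\Omega_\pm$ be the event that the first decisive block shows the sign $\pm$. Uniformly in $Z$,
$$P(\Omega_0)=Q(\Omega_0)=\prod_i(1-p_{Y_i})=e^{-s(Z)}+o(1),\qquad P(\Omega_-)+Q(\Omega_+)=o(1).$$
Conditioned on $\Omega_0$, the blocks remain independent. By (8), $p_Y\le1/2$ and subadditivity, the two conditional distributions have $H\le8uN=o(1)$.

Consequently, an $\ell_1$ change of size $o(1)$ makes $P_Z$ and $Q_Z$ equal on $\Omega_0$, makes $Q_Z$ zero on $\Omega_+$, and makes $P_Z$ zero on $\Omega_-$. This changes $\sum_x\phi(P_Z(x),Q_Z(x))$ by $o(1)$. Indeed, by (4), for every $\eta>0$ the function $\phi$ is within $\eta(p+q)$ of a Lipschitz function. Since $\phi(p,p)=0$, it follows that
$$D(Z)=\gamma\big(1-e^{-s(Z)}\big)+o(1),\tag{9}$$
uniformly in $Z$.

### D. Completing the reduction

Take $\epsilon_0=\gamma\delta_0/100$. By (9), a solution with additive error $\epsilon_0$ satisfies
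$$0\le s^*-s(Z)\le e^3\delta_0/100+o(1)<\delta_0/4$$
for large $m$. We can compute $s(Z)$ exactly, so this determines $\mathrm{mc}(G)$ within $\delta_0|E|$.

Since $K\le216r$, equation (7) shows that the algorithm described in part 1 would do this in time
$$\exp\big(m^{216c+o(1)}+m^{1/r+o(1)}\big).$$
For $c<c_1/216$ and $r>1/c_1$, this contradicts ETH.

For part 2, take $r=1$ and use a single block, with the same $u$ and budget $k_0$. This instance has polynomial bit length. Normalize $f'(1)=0$, so that $0\le\phi(p,q)=O((\sqrt p-\sqrt q)^2)$. By (8), the non-decisive outcomes contribute $O(u)$ to $D(Y)$. Each label with both owners in $Y$ contributes $u(\gamma+o(1))$, and each group meeting $Y$ contributes $3u\gamma$. Hence
$$D(Y)=\gamma u\operatorname{sc}(Y)+o(um).$$
The optimal score is $ms^*<12|E|$, so relative error $\delta_0/20$ again determines $\mathrm{mc}(G)$ within $\delta_0|E|$. ∎

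## Appendix B: Proof for Theorem 4

Use the sensors and labels of Appendix A, with $k=k_0$, and let $t=1/\lceil\sqrt m\,\rceil$. Each sensor is now a tuple of at most six signs in $\{\pm1\}$. They are generated independently across groups and labels, as follows.

- Each group has three independent signs, which appear in both of its sensors. Each has mean $t$ under $P$ and mean $0$ under $Q$.
- Each label $(v,e,i)$ gives one unbiased sign to each of its two owners. If $v$ is the tail of $e$, these signs have correlation $t$ under $P$ and are independent under $Q$. If $v$ is the head, the roles of $P$ and $Q$ are exchanged.

Collect the sensors of each vertex together with those of its outgoing edges. Under $P$, these sets are independent and have size at most eight. The same holds under $Q$ with incoming edges. Both models thus have the stated form.

A label with only one observed owner carries no information. For a label with both owners observed, the product of its two signs is a sufficient statistic. Observing $Y$ is therefore equivalent to observing $\operatorname{sc}(Y)$ independent signs, each with mean $t$ under one model and mean $0$ under the other.

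Each sign adds a term of size $O(t)$ to the log-likelihood ratio. This term has variance $t^2+O(t^4)$, and its mean is $t^2/2+O(t^4)$ under $P$ and $-t^2/2+O(t^4)$ under $Q$. Moreover, $D(Y)$ is the sum of the expectations, under $P$ and under $Q$, of $\phi(p,q)/(p+q)$. This is a bounded, uniformly continuous function of the log-likelihood ratio. Since $\operatorname{sc}(Y)\le3m$ and $t^2m\to1$, Lindeberg's central limit theorem gives, uniformly in $Y$,
$$D(Y)=\Psi\big(\operatorname{sc}(Y)/m\big)+o(1),\qquad\Psi(s)=\mathbb E\,f\big(e^{\sqrt s\,\xi-s/2}\big),$$
where $\xi$ is standard normal.

The function $\Psi$ is continuous. Increasing $s$ multiplies the argument of $f$ by an independent variable with mean one and support $(0,\infty)$. Since $f$ is not affine, Jensen's inequality is strict, so $\Psi$ is strictly increasing.

By compactness, there is $\epsilon_0>0$ with $\Psi(s+\delta_0/4)-\Psi(s)\ge2\epsilon_0$ for all $s\in[0,3]$. For large $m$, a solution with additive error $\epsilon_0$ must therefore have $\operatorname{sc}(Y)/m$ within $\delta_0/4$ of $s^*$. Fact 2 completes the proof. ∎

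## References

[1] L. K. Lee, G. I. Webb, D. F. Schmidt and N. Piatkowski, "Computing marginal and conditional divergences between decomposable models with applications," *ICDM*, 2023. arXiv:2310.09129.

[2] L. K. Lee, N. Piatkowski, F. Petitjean and G. I. Webb, "Computing divergences between discrete decomposable models," *AAAI*, 2023. arXiv:2112.04583.

[3] T. M. Cover and J. M. Van Campenhout, "On the possible orderings in the measurement selection problem," *IEEE Trans. Systems, Man, and Cybernetics*, vol. 7, 1977.

[4] A. Krause and C. Guestrin, "Optimal value of information in graphical models," *J. Artificial Intelligence Research*, vol. 35, 2009. arXiv:1401.3474.

[5] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," *UAI*, 2005. arXiv:1207.1394.

[6] Y. Radovilsky and S. E. Shimony, "Observation subset selection as local compilation of performance profiles," *UAI*, 2008. arXiv:1206.3283.

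[7] S. Mahalanabis and D. Štefankovič, "Subset selection for Gaussian Markov random fields," arXiv preprint, 2012.

[8] C. P. de Campos, "New results for the MAP problem in Bayesian networks," arXiv:1007.3884, 2010.

[9] D. D. Mauá, C. P. de Campos and M. Zaffalon, "The complexity of approximately solving influence diagrams," *UAI*, 2012. arXiv:1210.4890.

[10] W. Feng, L. Liu and T. Liu, "On deterministically approximating total variation distance," *SODA*, 2024.

[11] A. Bhattacharyya, G. Cormode, Y. Fu and K. S. Meel, "Total variation distance estimation through domain reduction," arXiv:2609.18707, 2026.

[12] Y. Fu, "On deterministically computing total variation distance via zonotope compression," arXiv:2609.24235, 2026.

[13] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

[14] J. Li and A. Deshpande, "Maximizing expected utility for stochastic combinatorial optimization problems," *FOCS*, 2011.

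[15] C. Daskalakis and C. Papadimitriou, "Sparse covers for sums of indicators," *Probability Theory and Related Fields*, vol. 162, 2015.

[16] C. Daskalakis and Q. Pan, "Square Hellinger subadditivity for Bayesian networks and its applications to identity testing," *COLT*, 2017. arXiv:1612.03164.

[17] P. Berman and M. Karpinski, "On some tighter inapproximability results," *ICALP*, 1999.

[18] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Computer and System Sciences*, vol. 62, 2001.
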